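# Optimal guidance of precise mobile sensors for a diffusion-advection process: the zero-noise limit and a square law for mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what mobility is worth to precise sensors that estimate a diffusion-advection process driven by spatially smooth noise. The sensors are single integrators with a common footprint. The finite-horizon cost is the trace of the Kalman-Bucy covariance plus a quadratic guidance effort. Under a nondegeneracy condition, we identify the limit of this problem as the sensor noise vanishes, for every team size and every common mobility penalty. In the limit, $j$ coincident sensors measure all spatial derivatives of order less than $j$, exactly and at no cost, by spinning in a line. We then compare stationary sensors with $m$ mobile sensors launched from one point, when the initial covariance is proportional to that of the process noise. In the plane, with noise-free sensors and homogeneous process noise of correlation length $\ell\to\infty$, the mobile team's optimal cost has order $\ell^{-2m}$. Exactly $m(m+1)/2$ stationary sensors are needed to match this order. On the unit square, with noise-free point sensors and a fixed covariance of heat-kernel type, the number is $\pi m^2/8+O(m)$. For polynomial process noise of degree $m-1$, the optimal cost has exact order $R^{1/(3m-1)}$ in the sensor noise variance $R$.

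**Key words:** Infinite-dimensional systems; Mobile sensors; Singular filtering; Relaxation; Multivariate interpolation.

## 1 Introduction

Mobile sensors are attractive for monitoring spills, blooms and other processes that spread by diffusion and advection. A vehicle costs more than a mooring, however, and it consumes energy. A mission planner therefore needs to know how many stationary sensors a mobile team replaces, and which motion achieves the replacement.

For a linear process with Gaussian noise, a standard criterion is the trace of the covariance operator of the Kalman-Bucy filter (KF). It has been used to place stationary sensors [1,2] and to plan trajectories [3]. Cheng and Paley [4] add a mobility cost. They prove that optimal guidance exists and that the optimal costs of its approximations converge. They study by simulation how the optimum depends on the sensor noise, the mobility penalty and the team. Their theorems do not evaluate the optimal cost.

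Other work measures the benefit of mobility in different ways. A scanning point sensor can observe the deterministic heat equation [5]. Motion can reduce the number of sensors needed to sample a bandlimited field [6]. Paths for reduced-order KFs are designed in [7], and the expected covariance for randomly located sensors is bounded in [8].

For precise sensors the filter becomes singular [9]. In a finite-dimensional time-invariant system, its error can tend to zero only if there are at least as many outputs as independent noise inputs [10]. In that theory, each sensor accounts for at most one input.

Formations have long been used to estimate derivatives. Four moving platforms estimate a gradient and a Hessian in [11], and the number of spacecraft needed for quadratic gradients is determined in [12]. Gravity gradiometers rotate their baseline [13]. The idea of a rotating baseline is thus old. To our knowledge, it has not been shown to be optimal for the KF, and the limit of what such maneuvers can achieve has not been found.

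This paper determines that limit for the quadratic-effort problem of [4], with single-integrator sensors, a common footprint and spatially smooth noise. The mechanism is as follows. A line of $j$ sensors with spacing $\delta$ measures $j-1$ directional derivatives. If it turns at rate $\omega$, it sweeps all directions in a time $1/\omega$, at an effort of order $\delta^2\omega^2$. Precise sensors can take $\omega$ large and $\delta\omega$ small. In the plane they then track $j(j+1)/2$ quantities almost for free. The main difficulty is to prove that no other motion does better, including motions in which sensors merge and separate on arbitrary closed sets of times.

The contributions are threefold.

1. Under a nondegeneracy condition, we identify the zero-noise limit of the optimal cost and guidance for every team size and common mobility penalty (Theorem 3.1). Only two fast maneuvers survive: a free spin, and a vibration that buys noisy measurements of one further derivative.
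2. We prove a square law in the plane for noise-free sensors. A team of $m$ mobile sensors replaces $m(m+1)/2$ stationary ones in the limit of long correlation length (Theorem 4.1). For point sensors on the unit square with noise of heat-kernel type, it replaces $\pi m^2/8+O(m)$ (Theorem 4.3).
3. For polynomial process noise, we find the least team whose cost tends to zero with the sensor noise, and the exact rate (Theorem 4.2). This team has fewer sensors than there are noise inputs.

The last two items concern teams launched from one point, with an initial covariance proportional to the process noise covariance. Their lower bounds hold for all admissible trajectories and launch points.

Our main tool is Kergin interpolation [14,15], which dominates the team's outputs and stays smooth when sensors collide. We also use defect measures [18] and standard arguments of variational convergence [19]. The link between long correlation lengths and polynomials is known for static regression [16,17].

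Section 2 introduces the model and the interpolation operator. Section 3 formulates the problem and states its zero-noise limit. Section 4 compares mobile and stationary teams, and Section 5 concludes. The main proofs are in the appendices.

## 2 Background

### 2.1 Notation and terminology

The spatial dimension is $d\ge2$ and the horizon is $T>0$. The space of polynomials of degree *less than* $j$ is $\mathcal P_j$. Its dimension is
$$N(j)=\binom{j+d-1}{d},$$
which equals $j(j+1)/2$ when $d=2$. Weak convergence is written $\rightharpoonup$. The letters $c,C$ denote positive constants that may change from line to line.

### 2.2 Dynamics of the mobile sensors

Let $\Omega\subset\mathbb R^d$ be a bounded domain. The common footprint is a compactly supported probability measure $\nu$, and
$$(\mathcal Cg)(x)=\int g(x+x')\,\nu(dx').$$
This includes point sensors and the square-shaped average of [4]. The operator $\mathcal C$ is bijective on each $\mathcal P_j$, since it changes a polynomial only by terms of lower degree.

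The sensors operate in a compact convex set $D$ with nonempty interior, such that $D+\operatorname{supp}\nu\subset\Omega$. Fix a compact convex neighborhood $D'$ of $D$ with the same property, and a closed ball $B\supset\Omega$. We write $C^r$ for $C^r(D')$.

Sensor $i\in\{1,\dots,m\}$ has position $\zeta_i$ and guidance $p_i=\dot\zeta_i$. A trajectory $\zeta$ is *admissible* if $\zeta\in H^1(0,T;D^m)$ and $\zeta(0)=\zeta_0$, where $\zeta_0\in(\operatorname{int}D)^m$ is given. Sensors may coincide.

### 2.3 Abstract linear system

Let $\mathcal A=a\nabla^2-\mathbf v\cdot\nabla$ with zero Dirichlet conditions, where $a>0$ and $\mathbf v\in\mathbb R^d$. It generates an analytic semigroup $\mathcal S(t)$ on $\mathcal H=L^2(\Omega)$. The process and the measurements are
$$d\mathcal Z=\mathcal A\mathcal Z\,dt+dW,\qquad dy_i=(\mathcal C\mathcal Z(t))(\zeta_i(t))\,dt+\sqrt R\,dB_i. \tag{1}$$
The Wiener process $W$ has spatial covariance kernel $k$. The initial state is centered Gaussian with kernel $k_0$, and the $B_i$ are standard Brownian motions. All of these are independent. We assume throughout:

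**(A1)** The kernels $k$ and $k_0$ are $C^\infty$ covariance kernels on $\mathbb R^d\times\mathbb R^d$.

Let $\mathcal N$ and $\mathcal N_0$ be their reproducing kernel Hilbert spaces. Both map continuously into every $C^r(B)$. An *input* is an element $\theta=(u_0,f)$ of $X=\mathcal N_0\oplus L^2(0,T;\mathcal N)$. It produces
$$u_\theta(t)=\mathcal S(t)u_0+\int_0^t\mathcal S(t-s)f(s)\,ds,\qquad U_\theta=\mathcal Cu_\theta .$$
Its *readings* are the values $U_\theta(s)(\zeta_i(s))$.

For every $r$ there is an $r'$ such that $t\mapsto\mathcal C\mathcal S(t)$ is twice continuously differentiable on $[0,T]$, as an operator from $C^{r'}(B)$ to $C^r$. To see this, subtract the free-space solution with cut-off initial data. Near $D'+\operatorname{supp}\nu$ the difference extends by zero to $t<0$, and interior parabolic estimates apply.

With $M(t)=\frac{d}{dt}\mathcal C\mathcal S(t)$, we have
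$$\dot U_\theta(t)=\mathcal Cf(t)+M(t)u_0+\int_0^tM(t-s)f(s)\,ds. \tag{2}$$
Put $\mathcal Y(I)=\bigcap_rH^1(I;C^r)$ for a compact interval $I$. By (2), $U_\theta\in\mathcal Y([0,T])$. By the Arzelà-Ascoli theorem, $\theta_n\rightharpoonup\theta$ implies $U_{\theta_n}\to U_\theta$ in every $C^r$, uniformly in time.

### 2.4 Kalman-Bucy filter

The Gaussian conditioning formula gives the error covariance $\Pi(t)$ in variational form:
$$\langle\phi,\Pi(t)\phi\rangle=\sup_{\theta\in X}\{2\langle\phi,u_\theta(t)\rangle-\mathcal I_t(\theta)\}, \tag{3}$$
where
$$\mathcal I_t(\theta)=\|\theta\|^2+\frac1R\sum_i\int_0^t\big[U_\theta(s)(\zeta_i(s))\big]^2ds. \tag{4}$$
For $R=0$, we set $\mathcal I_t(\theta)=\|\theta\|^2$ if all readings vanish on $[0,t]$, and $\mathcal I_t(\theta)=\infty$ otherwise. The *uncertainty cost* is $K_R(\zeta)=\int_0^T\operatorname{Tr}\Pi(t)\,dt$. Optimizing (3) over multiples of one input $\theta\ne0$ gives
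$$\operatorname{Tr}\Pi(t)\ge\|u_\theta(t)\|^2/\mathcal I_t(\theta). \tag{5}$$

Any family of quadratic forms $\mathcal I_t(\theta)\ge\|\theta\|^2$, with the value $\infty$ allowed, defines an uncertainty cost through (3).

**Lemma 2.1.** *Let the forms $\mathcal I^n_t$ and $\mathcal I_t$ have uncertainty costs $K^n$ and $K$.*

*(a) Suppose that, for almost every $t$, $\theta_n\rightharpoonup\theta$ implies $\mathcal I_t(\theta)\le\liminf\mathcal I_t^n(\theta_n)$. Then $\limsup K^n\le K$.*

*(b) Suppose that, for every $t>0$ and $\theta$, some sequence $\theta_n\rightharpoonup\theta$ satisfies $\limsup\mathcal I^n_t(\theta_n)\le\mathcal I_t(\theta)$. Then $\liminf K^n\ge K$.*

*Proof.* Expand the trace in an orthonormal basis. Each supremum in (3) lies between zero and the prior variance, and the prior variances have an integrable sum. By Fatou's lemma it suffices to treat one supremum. For (a), near-maximizers are bounded, so they have a weakly convergent subsequence. For (b), insert $\theta_n$ in (3). ∎

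In particular, $K_R(\zeta)\downarrow K_0(\zeta)$ as $R\downarrow0$. For $R>0$, the map $K_R$ is continuous under uniform convergence of trajectories.

### 2.5 Kergin interpolation

For nodes $\xi\in(D')^m$, the Kergin interpolant is [14,15]
$$\mathcal L_\xi g(x)=\sum_{j=0}^{m-1}\int_{\Sigma_j}\nabla^jg(s_0\xi_1+\dots+s_j\xi_{j+1})[x-\xi_1,\dots,x-\xi_j]\,ds_1\cdots ds_j,$$
where $\Sigma_j=\{s_i\ge0,\ s_0+\dots+s_j=1\}$. It depends smoothly on $\xi$, even where nodes collide. It involves $g$ only near the convex hull of the nodes. We use two classical properties.

**(K1)** $\mathcal L_\xi$ is a projection onto $\mathcal P_m$ and is symmetric in the nodes. It is the Taylor projection when all nodes coincide.

**(K2)** If $\xi_S=(\xi_i)_{i\in S}$ is a subfamily, then $\mathcal L_{\xi_S}\mathcal L_\xi=\mathcal L_{\xi_S}$. In particular, $\mathcal L_\xi g$ agrees with $g$ at every node.

For a partition $\sigma$ of the team, let $\mathcal L^\sigma_\xi g=(\mathcal L_{\xi_S}g)_{S\in\sigma}$. Let $\sigma(\xi)$ be the partition into *clusters* of coincident sensors. For $w\in(\mathbb R^d)^m$, let $\bar w_S$ be the mean of $w_i$ over $i\in S$. Define
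$$\mathcal T_\xi g=\mathcal L_\xi^{\sigma(\xi)}g,\qquad \mathcal T'_{\xi,w}g=\big(\mathcal L_{\xi_S}(\bar w_S\cdot\nabla g)\big)_{S\in\sigma(\xi)} .$$
Thus $\mathcal T_\xi g$ lists the Taylor polynomials of degree less than $|S|$ at the clusters $S$. A third property follows.

**(K3)** If $\mathcal T_\xi g=0$, then $\frac{d}{d\epsilon}\mathcal L^{\sigma(\xi)}_{\xi+\epsilon w}g\big|_{\epsilon=0}=\mathcal T'_{\xi,w}g$.

Indeed, by symmetry the derivative depends only on the means $\bar w_S$. When each cluster moves rigidly, (K3) is obtained by differentiating a Taylor polynomial with respect to its center.

The nondegeneracy condition is the following.

**(A2)** For every $\xi\in D^m$, the map $\mathcal L_\xi\mathcal C$ takes $\mathcal N$ onto $\mathcal P_m$.

It holds if $\mathcal N\supset\mathcal P_m$, or if $\mathcal N$ is dense in $C^m$ on a neighborhood of $D+\operatorname{supp}\nu$. The latter is true for every kernel $k_1(x-x')$ with a nonzero spectral density, including the Gaussian kernel of [4]. The reason is that the Fourier transform of a nonzero compactly supported distribution cannot vanish on a set of positive measure.

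Hermite interpolation with total multiplicity $m$ is solvable in $\mathcal P_m$. Hence (A2) and (K2) imply that $\mathcal T_\xi\mathcal C$ is onto as well.

## 3 Problem formulation and its zero-noise limit

Let $\gamma>0$, and let $h$ and $h_f$ be continuous. The mobility cost is
$$J_{\rm m}(\zeta)=\int_0^T\Big(h(\zeta(t),t)+\frac\gamma2|p(t)|^2\Big)dt+h_f(\zeta(T)).$$
The guidance problem is
$$J_R^*=\inf_{\zeta\ \text{admissible}}\ K_R(\zeta)+J_{\rm m}(\zeta). \tag{P}$$
For $R>0$ the infimum is attained, by the direct method as in [4]. Exchanging infima gives $J_R^*\downarrow J_0^*$ as $R\downarrow0$. The task is to evaluate $J_0^*$.

Let $\mathbb S$ be the unit sphere of $(\mathbb R^d)^m$. A *relaxed trajectory* is a pair $(\zeta,\mu)$, where $\zeta$ is admissible and $\mu$ is a finite nonnegative measure on $[0,T]\times\mathbb S$. The measure records the time, direction and energy of infinitesimal vibrations.

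We say that $\zeta^n$ *converges to* $(\zeta,\mu)$ if $\eta_n=\zeta^n-\zeta\rightharpoonup0$ in $H^1$ and
$$\int_0^T|\dot\eta_n|^2\,\psi\big(s,\dot\eta_n/|\dot\eta_n|\big)\,ds\to\int\psi\,d\mu$$
for every continuous $\psi$. Every admissible sequence with bounded effort has such a subsequence. Along it, $J_{\rm m}(\zeta^n)\to J_{\rm m}(\zeta)+\frac\gamma2|\mu|$, where $|\mu|$ is the total mass.

Define
$$G_\xi(g,w)=\min\{\|f\|_{\mathcal N}^2:\ \mathcal T_\xi\mathcal Cf=\mathcal T'_{\xi,w}g\}.$$
If $\mathcal T_{\zeta(s)}U_\theta(s)=0$ for all $s\in[0,t]$, put
$$\bar{\mathcal I}_t(\theta)=\|\theta\|^2+\int_{[0,t]\times\mathbb S}G_{\zeta(s)}(U_\theta(s),w)\,d\mu(s,w). \tag{6}$$
Otherwise put $\bar{\mathcal I}_t(\theta)=\infty$. Let $\bar K(\zeta,\mu)$ be the uncertainty cost of these forms.

This is the cost of a KF with two kinds of measurement.

- Each cluster $S$ observes all derivatives of $\mathcal C\mathcal Z$ of order less than $|S|$, exactly.
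- An atom of $\mu$ with mass $\alpha$ at $(s,w)$ observes $\sqrt\alpha\,\mathcal T'_{\zeta(s),w}\mathcal C\mathcal Z(s)$ in independent Gaussian noise. This noise has the covariance of $\mathcal T_{\zeta(s)}\mathcal CW(1)$.

The relaxed problem is
$$\underset{(\zeta,\mu)}{\text{minimize}}\quad \bar J(\zeta,\mu)=\bar K(\zeta,\mu)+J_{\rm m}(\zeta)+\frac\gamma2|\mu|. \tag{RP}$$
Theorem 3.1, proved in Appendix A, shows that it is the zero-noise limit of (P).

**Theorem 3.1.** *Let (A1) and (A2) hold. Then (RP) has a solution, and*
$$\lim_{R\to0}J_R^*=\min\bar J .$$
*Every sequence of optimal trajectories of (P) with $R\to0$ has a subsequence that converges to a solution of (RP).*

The spin does not appear in the mobility cost of (RP). Its benefit therefore persists for arbitrarily heavy vehicles.

**Corollary 3.2.** *Let (A1) and (A2) hold, and let $h=h_f=0$. Regard $\zeta_0$ as a constant trajectory. Then*
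$$\lim_{\gamma\to\infty}\lim_{R\to0}J_R^*=\bar K(\zeta_0,0),\qquad \lim_{R\to0}\lim_{\gamma\to\infty}J_R^*=K_0(\zeta_0).$$

A cluster of $j$ sensors supplies $N(j)$ exact outputs in the first limit, and one in the second.

**Remark 3.3.** Theorem 3.1 covers sensors that drift with the flow, as in the simulations of [4]. Replacing $|\dot\zeta_i|^2$ by $|\dot\zeta_i-\mathbf v|^2$ changes only $h$ and $h_f$. It also covers unequal noise variances that all tend to zero, by monotonicity.

## 4 Comparison of mobile and stationary teams

In this section $h=h_f=0$, the penalty $\gamma>0$ is fixed, and $k_0=\kappa k$ for a fixed $\kappa\ge0$. Let $J_R^*(m)$ be the optimal cost of $m$ mobile sensors launched from $x_0\in\operatorname{int}D$. Let $K_R^{\rm st}(n)$ be the infimum of the uncertainty cost over all placements of $n$ stationary sensors in $D$. The mobile team pays for its guidance, whereas the stationary team is placed for free.

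### 4.1 Long correlation length

**Theorem 4.1.** *Let $k(x,x')=k_1((x-x')/\ell)$, where $k_1$ is a smooth covariance function with a nonzero spectral density. Fix $m,j\ge1$ and $N(j)\le n<N(j+1)$. There are $c,C,\ell_0>0$ such that, for all $\ell\ge\ell_0$ and $0\le R\le1$,*
$$c\,\ell^{-2m}\le J_R^*(m)\le C\big(\ell^{-2m}+R^{1/(3m-1)}\big),$$
$$c\,\ell^{-2j}\le K_0^{\rm st}(n)\le C\,\ell^{-2j}.$$
*Consequently, $K^{\rm st}_0(n)=O(J_0^*(m))$ as $\ell\to\infty$ if and only if $n\ge N(m)$.*

The domain, flow and footprint are arbitrary. The mobile exponent does not depend on the dimension. In the plane, four mobile sensors attain the order of ten stationary ones, and eight attain that of thirty-six.

The upper bound is achieved by an explicit guidance. Fix a smooth, nowhere vanishing, 1-periodic curve $e$ in $\mathbb R^d$ on which no nonzero homogeneous polynomial of degree less than $m$ vanishes identically. A circle about the origin will do when $d=2$. In general, pass $e$ through finitely many generic points. For small $R>0$, take
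$$\zeta_i(t)=x_0+i\,\delta\min(\omega t,1)\,e(\omega t),\qquad \omega=R^{-1/(3m-1)},\quad\delta=\omega^{-3/2}. \tag{7}$$
Its speed is $O(\omega^{-1/2})$, which tends to zero with $R$.

### 4.2 Finitely many noise inputs

The next theorem shows that (7) can be optimal, up to a constant factor, at positive sensor noise.

**Theorem 4.2.** *Let $m\ge2$ and $k(x,x')=(1+x\cdot x')^{m-1}$, so that the process has $N(m)$ independent noise inputs. There are $c,C>0$ such that*
$$c\,R^{1/(3m-1)}\le J_R^*(m)\le C\,R^{1/(3m-1)},\qquad 0<R\le1 .$$
*In contrast, $J_0^*(m-1)>0$ and $K_0^{\rm st}(N(m)-1)>0$.*

Theorems 4.1 and 4.2 are proved in Appendix B.

### 4.3 Large teams

Let $\Omega=(0,1)^2$. The eigenfunctions of $\mathcal A$ are
$$\psi_{ij}(x)=e^{\mathbf v\cdot x/(2a)}\sin(i\pi x_1)\sin(j\pi x_2),\qquad i,j\ge1 .$$
For a fixed $\beta>0$, consider
$$k(x,x')=\sum_{i,j}e^{-\beta(i^2+j^2)}\psi_{ij}(x)\psi_{ij}(x'). \tag{8}$$
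When $\mathbf v=0$, this is a multiple of the Dirichlet heat kernel.

**Theorem 4.3.** *For point sensors on the unit square and the kernel (8),*
$$\log J_0^*(m)=-\frac\beta2m^2+O(m),\qquad \log K_0^{\rm st}(n)=-\frac{4\beta}\pi n+O(\sqrt n).$$
*Hence the least $n$ with $K_0^{\rm st}(n)\le J_0^*(m)$ is $\frac\pi8m^2+O(m)$.*

The proof is in Appendix C.

**Remark 4.4.** The stationary lower bounds use only time invariance of the outputs. They remain true if each stationary sensor may have any kernel in $L^2(\Omega)$.

## 5 Conclusion

This paper identifies the zero-noise limit of optimal guidance for a diffusion-advection process with smooth, nondegenerate noise. Coincident sensors become a derivative sensor at no cost, and vibration energy buys noisy measurements of one more derivative. In two different regimes, the number of stationary sensors that a planar team replaces is quadratic in its size.

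The results have limits. The horizon is finite, positions are known exactly, and vehicles may come arbitrarily close to one another. Theorem 4.3 takes $R\to0$ before $m\to\infty$, and Theorem 4.2 shows that the required precision can be high. We have not determined when the optimal vibration measure is nonzero. Other open questions are the limit problem for unequal mobility penalties and the effect of a minimum separation.

## Appendix A. Proof of Theorem 3.1 and Corollary 3.2

### A.1 Two lemmas

The first lemma shows that the Kergin data of the state can be prescribed.

**Lemma A.1.** *Let $I=[t_0,t_1]\subset[0,T]$ and $\xi\in H^1(I;D^j)$. Let $E(s):\mathcal P_j\to\mathcal N$ be linear maps, continuous in $s$, with $\mathcal L_{\xi(s)}\mathcal CE(s)=\mathrm{Id}$. For every $b\in H^1(I;\mathcal P_j)$ with $b(t_0)=0$, there is $\varphi\in L^2(I;\mathcal P_j)$ such that $\theta=(0,1_IE\varphi)$ satisfies*
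$$\mathcal L_\xi U_\theta=b\ \text{ on } I,\qquad \|\varphi\|_{L^2}\le C\|\dot b\|_{L^2}.$$
*Here $C$ depends on $\xi$ and $E$ only through bounds on $\|\dot\xi\|_{L^2}$ and on $E$ as a map into one fixed space $C^{r'}(B)$.*

*Proof.* By (2), the differentiated equation is
$$\varphi(s)+\int_{t_0}^sH(s,s')\varphi(s')\,ds'=\dot b(s),\qquad |H(s,s')|\le q(s):=C(1+|\dot\xi(s)|).$$
The Neumann series converges in $L^1$ and gives $\|\varphi\|_{L^1}\le e^{\|q\|_{L^1}}\|\dot b\|_{L^1}$. Then $\|\varphi\|_{L^2}\le\|\dot b\|_{L^2}+\|q\|_{L^2}\|\varphi\|_{L^1}$. ∎

By (A2), $\mathcal L_\xi\mathcal C$ has a minimum-norm right inverse $E_\xi$. It is continuous and bounded on $D^m$.

The second lemma handles collisions. Fix $(\zeta,\mu)$ and a compact interval $I$. Call $g\in\mathcal Y(I)$ *hidden* if $\mathcal T_{\zeta(s)}g(s)=0$ for all $s\in I$. Call it *regular* if every $s_0\in I$ has a neighborhood in $I$ on which
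$$\mathcal L^{\sigma(\zeta(s_0))}_{\zeta(s)}g(s)=0 .$$
Regular functions are hidden, and both classes are linear spaces. Define the seminorms
$$\rho_\xi(g,w)=\inf\{\|q\|_{C^m}:\mathcal T_\xi q=\mathcal T'_{\xi,w}g\},\qquad [g]^2=\int_{I\times\mathbb S}\rho_{\zeta(s)}(g(s),w)^2d\mu .$$
Then $c\rho^2\le G\le C\rho^2$ uniformly in $\xi$. For the first inequality take $q=\mathcal Cf$. For the second take $f=E_\xi\mathcal L_\xi q$ and use (K2).

**Lemma A.2.** *If $g$ is hidden and $[g]<\infty$, there are regular $g_n$ with $g_n\to g$ in $\mathcal Y(I)$ and $[g_n-g]\to0$. They can be chosen equal to $g$ at the left endpoint of $I$.*

*Proof.* We use induction on the number of sensors. For a subteam the definitions are the same, with $\mu$ and the norm $C^m$ unchanged.

Put $b=\mathcal L_\zeta g$. By (K2), $g-b$ is regular. Differentiate (K2) with respect to the nodes and use (K3) and $\mathcal L_\zeta(g-b)=0$. This shows that
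$$q=\partial_\xi\mathcal L_{\xi}[w](g-b)\big|_{\xi=\zeta(s)}$$
is admissible in the definition of $\rho(g-b)$. It is bounded, so $[g-b]<\infty$. It remains to approximate $b$, which is hidden and has $[b]<\infty$.

Let $Z$ be the closed set of times at which all sensors coincide. On $Z$ we have $b=\mathcal T_\zeta g=0$. For one sensor $Z=I$, and the proof is complete.

Otherwise, let $\chi$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put $b_\epsilon=\chi(|b|/\epsilon)b$. Since $\dot b=0$ almost everywhere on $\{b=0\}$, dominated convergence gives $b_\epsilon\to b$ in $\mathcal Y(I)$ and $[b_\epsilon-b]\to0$. The value at the left endpoint is unchanged for small $\epsilon$. The function $b_\epsilon$ is hidden, and its support misses $Z$.

Near any time outside $Z$, the team splits into two nonempty groups that stay in disjoint compact sets. A partition of unity in time reduces the problem to a compact interval with such a splitting. Let $\psi(x)$ be smooth, equal to $1$ near the first set and to $0$ near the second.

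On this interval $b_\epsilon$ is hidden from each group, with finite seminorm. Let $g_n'$ and $g_n''$ be its approximations for the two groups, given by the induction hypothesis. Then
$$\psi g_n'+(1-\psi)g_n''$$
is regular for the whole team, because $\psi$ is constant near each cluster. It converges to $b_\epsilon$ in $\mathcal Y$ and keeps the left endpoint value. It also converges in $[\cdot]$, since admissible functions $q',q''$ for the two groups combine into the admissible function $\psi q'+(1-\psi)q''$. A diagonal argument finishes the proof. ∎

Below, $Z_\sigma$ denotes the Borel set of times $s$ with $\sigma(\zeta(s))=\sigma$.

### A.2 Lower bound

Let $\zeta^n$ converge to $(\zeta,\mu)$. We prove
$$\liminf K_0(\zeta^n)\ge\bar K(\zeta,\mu). \tag{A.1}$$
We verify the hypothesis of Lemma 2.1(b). Fix $I=[0,t]$, an input $\theta$ with $\bar{\mathcal I}_t(\theta)<\infty$, and $\epsilon>0$. Integrals against $\mu$ are over $I\times\mathbb S$.

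*Step 1: localization.* Lemma A.2 gives a regular $g$ with $g(0)=U_\theta(0)$ and
$$\|g-U_\theta\|_{H^1(I;C^m)}\le\epsilon,\qquad \int G(g)\,d\mu\le\int G(U_\theta)\,d\mu+\epsilon .$$
Each $Z_\sigma\cap I$ has a relatively open neighborhood $O_\sigma$ on which $\mathcal L^\sigma_\zeta g=0$ and $\mathcal L^\sigma_\zeta\mathcal C$ is onto. Let $E^\sigma_\xi$ be the minimum-norm right inverse of $\mathcal L^\sigma_\xi\mathcal C$, which is smooth in $\xi$ where it exists. Put
$$\Phi^\sigma(s,\xi)=E^\sigma_\xi\mathcal L^\sigma_\xi g(s),\qquad G^\sigma(s,w)=\|\partial_\xi\Phi^\sigma(s,\zeta(s))[w]\|_{\mathcal N}^2 .$$
The function $G^\sigma$ is continuous on $O_\sigma\times\mathbb S$. By (K3), it equals $G_{\zeta(s)}(g(s),w)$ when $s\in Z_\sigma$.

There is a smooth partition of unity $(\chi_\sigma)$, with supports in the sets $O_\sigma$, such that
$$\int\sum_\sigma\chi_\sigma G^\sigma\,d\mu\le\int G(g)\,d\mu+\epsilon. \tag{A.2}$$
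To construct it, start with any subordinate partition $(\chi^0_\sigma)$, so that $\sum\chi_\sigma^0G^\sigma$ is bounded. Choose compact subsets of the $Z_\sigma\cap I$ that together carry almost all of the time marginal of $\mu$ on $I$. Choose cutoffs $0\le\vartheta_\sigma\le1$ equal to one on these sets, with disjoint supports close to them. Then $\chi_\sigma=\vartheta_\sigma+(1-\sum_{\sigma'}\vartheta_{\sigma'})\chi_\sigma^0$ satisfies (A.2).

*Step 2: a corrector.* For large $n$, put
$$F_n(s)=-\sum_\sigma\chi_\sigma(s)\Phi^\sigma(s,\zeta^n(s)),\qquad V_n=g+\mathcal CF_n .$$
Each function $g-\mathcal C\Phi^\sigma(s,\zeta^n(s))$ is annihilated by $\mathcal L^\sigma_{\zeta^n(s)}$. Hence $V_n(s)$ vanishes at every sensor $\zeta^n_i(s)$.

Since $\Phi^\sigma(s,\zeta(s))=0$ on $O_\sigma$, we have $F_n(0)=0$ and $F_n\to0$ uniformly. Subtracting the time derivative of this identity gives
$$\dot F_n=-\sum_\sigma\chi_\sigma\,\partial_\xi\Phi^\sigma(s,\zeta(s))[\dot\eta_n]+o(1)\quad\text{in }L^2(I;\mathcal N).$$
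So $\dot F_n\rightharpoonup0$. Convexity of the squared norm, (A.2) and the definition of $\mu$ give
$$\limsup\|\dot F_n\|_{L^2}^2\le\int G(U_\theta)\,d\mu+2\epsilon .$$
Therefore $\theta_n'=\theta+(0,1_I\dot F_n)$ converges weakly to $\theta$, and $\limsup\|\theta_n'\|^2\le\bar{\mathcal I}_t(\theta)+2\epsilon$.

*Step 3: exact cancellation.* Integration by parts gives
$$U_{\theta_n'}(s)-V_n(s)=U_\theta(s)-g(s)+\int_0^sM(s-s')F_n(s')\,ds' .$$
This difference vanishes at $s=0$, and its norm in $H^1(I;C^m)$ is at most $\epsilon+o(1)$. Apply Lemma A.1 with
$$\xi=\zeta^n,\qquad E=E_{\zeta^n},\qquad b=-\mathcal L_{\zeta^n}(U_{\theta_n'}-V_n).$$
We obtain an input $\theta_n$ with $\mathcal L_{\zeta^n}(U_{\theta_n}-V_n)=0$ and $\limsup\|\theta_n-\theta_n'\|\le C\epsilon$. The constant is independent of $\epsilon$. All readings of $\theta_n$ along $\zeta^n$ vanish on $I$.

Letting $\epsilon\to0$ along a diagonal sequence verifies Lemma 2.1(b) and proves (A.1).

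### A.3 Upper bound

We prove that $J_0^*\le\bar J(\zeta,\mu)$ for every relaxed trajectory. Each limit below is justified by Lemma 2.1(a).

*Step 1: finitely many events.* Consider a finite list of pairs $(s_j,w_j)\in[0,T)\times(\mathbb R^d)^m$, with repetitions allowed. Associate with it the energy $\sum|w_j|^2$ and the form
$$\|\theta\|^2+\sum_{s_j<t}G_{\zeta(s_j)}(U_\theta(s_j),w_j), \tag{A.3}$$
subject to $\mathcal T_{\zeta(s_j)}U_\theta(s_j)=0$ for all $s_j<t$. We claim that it suffices to treat such lists.

First restrict $\mu$ to increasing compact subsets of the $Z_\sigma$ that exhaust its time marginal. The resulting forms are weakly lower semicontinuous and increase to (6), so Lemma 2.1(a) applies.

On each such compact set, $G$ is jointly continuous. Approximate $\mu$ weakly there by finitely supported measures of the same mass. List an atom of mass $\alpha$ at $(s,w)$ as $(s,\sqrt\alpha\,w)$. Also add pairs $(s,0)$, with $s$ running through larger and larger finite parts of a countable dense subset of each $Z_\sigma$. Pairs with $s=T$ can be discarded.

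By continuity of $\mathcal L^\sigma_\zeta U_\theta$, the hypothesis of Lemma 2.1(a) holds unless $t$ is an atom of the time marginal or is isolated from the left in its set $Z_\sigma$. There are only countably many such $t$. This proves the claim.

*Step 2: room to maneuver.* Replace $\zeta_i(s)$ by $x_c+(1-\epsilon s)(\zeta_i(s)-x_c)$, where $x_c\in\operatorname{int}D$. This preserves the clusters, and the trajectories converge in $H^1$ as $\epsilon\to0$. We may therefore assume that all sensors stay in $\operatorname{int}D$.

We may also replace each $w_j$ by its cluster means. This leaves (A.3) unchanged and does not increase $|w_j|$.

*Step 3: vibrations.* Let $\zeta^\epsilon$ follow $\zeta$ but pause for a time $\epsilon$ at each event, and truncate it at $T$. During the $j$th pause $I_j$, put
$$\zeta^\epsilon(s)=\zeta(s_j)+\vartheta_j(s)w_j,$$
where $\vartheta_j$ is the tent function on $I_j$ with slopes $\pm\epsilon^{-1/2}$. Then $\int\dot\vartheta_j^2=1$, so
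$$\limsup_{\epsilon\to0}J_{\rm m}(\zeta^\epsilon)\le J_{\rm m}(\zeta)+\frac\gamma2\sum|w_j|^2 .$$
For small $\epsilon$, the clusters move rigidly and remain distinct during each pause. Consider the form $\|\theta\|^2$ subject to
$$\mathcal T_{\zeta^\epsilon(s)}U_\theta(s)=0\quad\text{throughout the pauses that end before }t. \tag{A.4}$$

Let $\theta_\epsilon\rightharpoonup\theta$ satisfy (A.4), with forcings $f_\epsilon$. Then $\theta$ satisfies the constraints of (A.3). Differentiating (A.4) and using (2) and (K3) gives
$$\mathcal T_{\zeta^\epsilon}\mathcal Cf_\epsilon+\dot\vartheta_j\,\mathcal T'_{\zeta^\epsilon,w_j}U_{\theta_\epsilon}=O(1)\quad\text{on }I_j .$$
Multiply by $\dot\vartheta_j$ and integrate. Since $\int|\dot\vartheta_j|=\sqrt\epsilon$, we obtain
$$\mathcal T_{\zeta(s_j)}\mathcal C\int_{I_j}\dot\vartheta_jf_\epsilon\,ds\ \to\ -\mathcal T'_{\zeta(s_j),w_j}U_\theta(s_j).$$
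The Cauchy-Schwarz inequality then gives
$$\liminf\int_{I_j}\|f_\epsilon\|^2ds\ge G_{\zeta(s_j)}(U_\theta(s_j),w_j).$$
The part of $\theta_\epsilon$ outside the pauses still converges weakly to $\theta$. Hence $\liminf\|\theta_\epsilon\|^2$ is at least (A.3). It therefore suffices to realize (A.4) for a fixed $\epsilon$.

*Step 4: spins.* Let $\chi$ be Lipschitz, positive inside the pauses and zero elsewhere. With $e$ as in (7), add $i\,\delta\chi(s)e(\omega s)$ to $\zeta_i^\epsilon(s)$.

First let $\delta\to0$. The trajectories are eventually admissible and converge to $\zeta^\epsilon$ in $H^1$. Inside a pause, the members of a cluster $S$ occupy distinct points of a line. By Rolle's theorem, any weak limit $\theta$ of inputs with zero readings satisfies
$$(e(\omega s)\cdot\nabla)^jU_\theta(s)=0\quad\text{at the cluster},\qquad 0\le j<|S| . \tag{A.5}$$

Next let $\omega\to\infty$. Every time in a pause is a limit of times at which $e(\omega\,\cdot)$ takes any prescribed one of its values. So weak limits of inputs satisfying (A.5) satisfy it for all values of $e$. By the choice of $e$, this is (A.4). Two applications of Lemma 2.1(a) complete the upper bound.

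### A.4 Completion

Optimal trajectories with $R\to0$ have bounded effort, so a subsequence converges to some $(\zeta,\mu)$. Using $K_R\ge K_0$, (A.1) and the upper bound,
$$J_0^*=\lim J_R^*\ge\bar J(\zeta,\mu)\ge\inf\bar J\ge J_0^* .$$
This proves Theorem 3.1.

For Corollary 3.2, trajectories of bounded cost converge in $H^1$ to the constant trajectory as $\gamma\to\infty$. The first limit follows from (A.1) with $\mu=0$ and from $J_0^*\le\bar K(\zeta_0,0)$. The second follows from the continuity of $K_R$ for $R>0$ and from $K_R\downarrow K_0$. ∎

## Appendix B. Proof of Theorems 4.1 and 4.2

### B.1 Upper bounds

Let $\Lambda$ be a bounded projection of $C^m$ onto $\mathcal P_m$, and put $b(t)=\Lambda\mathcal C\mathcal Z(t)$. We first show that any causal estimate $\hat b$ of $b$ yields
$$K_R\le C\Big(\ell^{-2m}+\int_0^T\mathbb E|\hat b-b|^2dt\Big). \tag{B.1}$$
The term $\ell^{-2m}$ is absent for the polynomial kernel.

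Put $\Xi(t)=\mathcal Z(0)+W(t)$. Integration by parts gives
$$\mathcal Z=\mathcal M\Xi:=\Xi+\mathcal A\int_0^t\mathcal S(t-s)\Xi(s)\,ds,\qquad \mathcal C\mathcal Z=\mathcal C\Xi+\int_0^tM(t-s)\Xi(s)\,ds. \tag{B.2}$$
The causal map $\mathcal M$ is bounded on $L^2(0,T;\mathcal H)$, because analytic semigroups on Hilbert spaces have maximal $L^2$ regularity [20].

Write $\Xi=P+\tilde\Xi$, where $P(t)\in\mathcal P_m$ is the Taylor polynomial at the origin. Derivatives of $\Xi$ of order $j$ have standard deviation $O(\ell^{-j})$. Taylor's formula and Sobolev embedding give
$$\mathbb E\|\tilde\Xi(t)\|^2_{C^r(B)}\le C_r\ell^{-2m}.$$
For the polynomial kernel, $\tilde\Xi=0$.

By (B.2), $\mathcal V:P\mapsto\Lambda\mathcal C\mathcal MP$ is a Volterra operator on $L^2(0,T;\mathcal P_m)$ with invertible leading term $\mathcal C$. It has a bounded causal inverse. The estimate $\mathcal M\mathcal V^{-1}\hat b$ of $\mathcal Z$ has error
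$$\mathcal M\mathcal V^{-1}\big(\hat b-b+\Lambda\mathcal C\mathcal M\tilde\Xi\big)-\mathcal M\tilde\Xi .$$
The KF does at least as well, which proves (B.1).

For the stationary team, place $N(j)$ sensors at points that are unisolvent for $\mathcal P_j$. Apply (B.1) with $j$ in place of $m$, with $\Lambda$ the Lagrange projection and $\hat b=b$.

For the mobile team, use (7) and let $\Lambda$ be the Taylor projection at $x_0$. By (B.2), in every $C^r$ and uniformly in $\ell\ge1$,
$$\mathbb E\|\mathcal C\mathcal Z(t)\|^2\le C,\qquad \mathbb E\|\mathcal C\mathcal Z(t)-\mathcal C\mathcal Z(s)\|^2\le C|t-s| .$$
For $t\ge1/\omega$ and $j<m$, take the $j$th difference of the outputs along the line and divide it by $\delta^j$. The result is
$$(e(\omega t)\cdot\nabla)^j\mathcal C\mathcal Z(t)(x_0),$$
plus a term of mean square $O(\delta^2)$, plus white noise of intensity $O(R\delta^{-2j})$.

The monomials $e^\alpha$ with $|\alpha|=j$ are linearly independent on a period. Averaging against a dual basis over $[t-1/\omega,t]$ therefore estimates every derivative of order $j$. For $t\ge2/\omega$ this gives
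$$\mathbb E|\hat b(t)-b(t)|^2\le C\big(\omega^{-1}+\delta^2+R\,\omega\,\delta^{-2(m-1)}\big)\le C\omega^{-1}.$$
Take $\hat b=0$ at earlier times, which contributes $O(\omega^{-1})$ to the integral. The effort is $O(\delta^2\omega^2)=O(\omega^{-1})$.

This proves both mobile upper bounds for small $R>0$. They are trivial for $R$ bounded away from zero, and follow for $R=0$ by monotonicity.

### B.2 Lower bounds without sensor noise

Stationary sensors may be placed in degenerate configurations. The following count is uniform over all of them.

**Lemma B.1.** *Let $n<N$ and $H\in L^2(0,T;\mathbb R^{n\times N})$. There are $\varphi\in L^2(0,T;\mathbb R^N)$ and a coordinate $j$ such that*
$$\int_0^tH(t-s)\varphi(s)\,ds\equiv0,\qquad \|\varphi\|_{L^2}^2\le T,\qquad \int_0^T\varphi_j\,dt\ge\frac TN .$$

*Proof.* The conclusion is preserved under $L^2$ limits of $H$ and weak limits of $\varphi$. So assume that $H$ is $C^1$ and that $H(0)$ has rank $n$.

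Let $P$ be the orthogonal projection onto the kernel of the convolution. Let $\mathbf 1_j$ be the constant function equal to the $j$th unit vector. We show that
$$\sum_j\|P\mathbf 1_j\|^2=(N-n)T. \tag{B.3}$$
Then $\varphi=P\mathbf 1_j$ works for some $j$, because $\int\varphi_j=\|P\mathbf 1_j\|^2$.

The sum in (B.3) is invariant under orthogonal changes of coordinates. We may thus assume $H(0)=[H_1\ \ 0]$ with $H_1$ invertible. Differentiating the convolution and solving a Volterra equation shows that its kernel is the range of
$$Y:g\mapsto(Lg,g),\qquad g\in L^2(0,T;\mathbb R^{N-n}),$$
where $L$ is a causal convolution with a continuous kernel. Put $\Gamma=Y^\star Y=\mathrm{Id}+L^\star L$. Then $P=Y\Gamma^{-1}Y^\star$, and $L^\star L$ is of trace class.

Let $V$ denote integration from $0$, for functions with values in any dimension. Then $VY=YV$, and $V+V^\star$ maps a function to its integral over $[0,T]$. Hence
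$$\sum_j\|P\mathbf 1_j\|^2=\operatorname{Tr}\big(P(V+V^\star)\big)=\operatorname{Tr}\big(\Gamma^{-1}(\Gamma V+V^\star\Gamma)\big).$$
The last expression equals
$$\operatorname{Tr}(V+V^\star)+\operatorname{Tr}\big(\Gamma^{-1}(V^\star L^\star L-L^\star LV^\star)\big),$$
with $V$ acting in dimension $N-n$. The first trace is $(N-n)T$. The second is zero by cyclicity, since $L^\star L$ commutes with $\Gamma$. ∎

Consider the kernel of Theorem 4.1. The reproducing kernel space of $k_1$ is dense in every $C^r(B)$. For each $|\alpha|\le j$ it therefore contains a function $F_\alpha$ whose Taylor polynomial of degree $j$ at the origin is $x^\alpha$. Define
$$E^\ell:\mathcal P_{j+1}\to\mathcal N,\qquad E^\ell x^\alpha=\ell^{|\alpha|}F_\alpha(x/\ell).$$
Then $\|E^\ell\|\le C\ell^j$, and $E^\ell P\to P$ in every $C^r(B)$ as $\ell\to\infty$.

Take either fewer than $N(j+1)$ stationary sensors, or $j$ mobile sensors with $\int|p|^2\le1$. For large $\ell$ there is $\varphi\in L^2(0,T;\mathcal P_{j+1})$ such that
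$$\|\varphi\|_{L^2}\le C,\qquad \Big|\int_0^T\varphi\,dt\Big|\ge c,\qquad \theta=(0,E^\ell\varphi)\text{ has zero readings}. \tag{B.4}$$
For stationary sensors this is Lemma B.1.

For mobile sensors, take $\varphi=x_1^j+\varphi'$ with $\varphi'(s)\in\mathcal P_j$. On $\mathcal P_j$, the map $\mathcal L_\xi\mathcal CE^\ell$ converges uniformly in $\xi$ to the bijection $\mathcal C$. Lemma A.1 therefore supplies a uniformly bounded $\varphi'$ with $\mathcal L_\zeta U_\theta=0$. The coefficient of $x_1^j$ in $\int\varphi$ is $T$, so (B.4) holds.

We claim that (B.4) implies $\int_0^T\|u_\theta\|^2dt\ge c$ for all large $\ell$. Otherwise there would be a sequence with $\ell\to\infty$ and $u_\theta\to0$. Along a subsequence, $\varphi$ would converge weakly to a nonzero polynomial forcing that produces the zero state. This is impossible, since the state determines the forcing on $\Omega$.

As $\|\theta\|^2\le C\ell^{2j}$, inequality (5) gives $K_0\ge c\,\ell^{-2j}$. Trajectories with $\int|p|^2>1$ cost at least $\gamma/2$. This proves the lower bounds in Theorem 4.1.

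For the polynomial kernel, $\mathcal N=\mathcal P_m$. The same argument, with $j=m-1$ and $E^\ell=\mathrm{Id}$, proves the last assertion of Theorem 4.2.

### B.3 The lower bound on the rate in Theorem 4.2

By monotonicity it suffices to treat small $R$. Put $\tau=R^{1/(3m-1)}\le T/4$. We may assume $\int|p|^2\le\tau$, since otherwise the mobility cost suffices.

By Markov's inequality, the times $t\in[\tau,T]$ with
$$\int_{t-\tau}^t|p|^2ds\le4\tau^2/T$$
form a set of measure at least $T/2$. Fix such a $t$ and let $I=[t-\tau,t]$. During $I$, each sensor moves at most $\delta=2T^{-1/2}\tau^{3/2}$.

We construct $q(s)\in\mathcal P_m$ on $I$ with
$$c\le|q|\le C,\qquad|\dot q|\le C|p|/\delta,\qquad|q(s)(\zeta_i(s))|\le C\delta^{m-1}\ \text{ for all }i. \tag{B.5}$$

If all mutual distances are at most $4\delta$ at time $t-\tau$, take
$$q=\prod_{i\ge2}[x-\zeta_i]_1,$$
where $[\cdot]_1$ denotes the first coordinate.

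Otherwise two sensors, say 1 and 2, stay at least $2\delta$ apart during $I$. The unit vector $\mathbf e$ along $\zeta_2-\zeta_1$ satisfies $|\dot{\mathbf e}|\le C|p|/\delta$. Since $d\ge2$, we can start with a unit vector $\mathbf n\perp\mathbf e$ and keep it so by solving $\dot{\mathbf n}=-(\mathbf n\cdot\dot{\mathbf e})\mathbf e$. Take
$$q=\mathbf n\cdot(x-\zeta_1)\prod_{i\ge3}[x-\zeta_i]_1,$$
which vanishes at every sensor.

In both cases the leading part of $q$ is a product of $m-1$ unit linear forms, and (B.5) follows.

Put $b(s)=\tau^{-1}(s-t+\tau)q(s)$. Then $\|\dot b\|_{L^2}^2\le C(\tau^{-1}+\tau^2\delta^{-2})\le C/\tau$. Apply Lemma A.1 with $E=\mathcal C^{-1}$ on $\mathcal P_m$. It gives an input $\theta=(0,f)$, supported in $I$, with $\mathcal L_\zeta U_\theta=b$ on $I$ and $\|\theta\|^2\le C/\tau$. Its readings are $b(s)(\zeta_i(s))$, so
$$\mathcal I_t(\theta)\le C\big(\tau^{-1}+R^{-1}\tau\,\delta^{2m-2}\big)\le C/\tau .$$

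Finally, $\|f\|_{L^1}\le C$, so $U_\theta(t)$ is bounded in $C^{m+1}$. Also $|\mathcal L_{\zeta(t)}U_\theta(t)|=|q(t)|\ge c$. By compactness of $C^{m+1}$ in $C^m$,
$$\|u_\theta(t)\|\ge\|U_\theta(t)\|_{L^2(D')}\ge c .$$
Inequality (5) gives $\operatorname{Tr}\Pi(t)\ge c\tau$, and hence $K_R\ge c\tau$. ∎

## Appendix C. Proof of Theorem 4.3

The $\psi_{ij}$ form a Riesz basis of $\mathcal H$. Their eigenvalues are $-\lambda_{ij}$, with $0<\lambda_{ij}\le C(i^2+j^2)$. The coefficients of $\mathcal Z(t)$ in this basis are independent and centered, with variances at most $(\kappa+T)e^{-\beta(i^2+j^2)}$. Moreover,
$$\Big\|\sum f_{ij}\psi_{ij}\Big\|_{\mathcal N}^2=\sum e^{\beta(i^2+j^2)}f_{ij}^2 .$$

Use the coordinates $Y(x)=(\cos\pi x_1,\cos\pi x_2)$ on $\Omega$. Then
$$\psi_{ij}=\psi_{11}\,Q_{i-1}(Y_1)\,Q_{j-1}(Y_2),$$
where $Q_n$ is the Chebyshev polynomial of the second kind. It has degree $n$ and leading coefficient $2^n$, and the absolute values of its coefficients sum to at most $C^n$. In particular, $\mathcal N$ is dense in $C^m$ on compact convex subsets of $\Omega$, so (A2) holds.

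*Mobile upper bound.* By Theorem 3.1, $J_0^*(m)\le\bar K(\zeta_0,0)$. This is the cost of a filter that observes all derivatives of order less than $m$ at $x_0$.

From these derivatives, form the Taylor polynomial of $\mathcal Z/\psi_{11}$ in the variable $Y$, and multiply it by $\psi_{11}$. This estimate reproduces $\psi_{ij}$ when $i+j\le m+1$. Its error on any other $\psi_{ij}$ is at most $C^{i+j}$. Since $i^2+j^2\ge(i+j)^2/2$,
$$J_0^*(m)\le\sum_{i+j\ge m+2}C^{i+j}e^{-\beta(i+j)^2/2}=e^{-\beta m^2/2+O(m)} .$$

*Mobile lower bound.* We may assume $\int|p|^2\le1$. Put $m_1=\lceil m/2\rceil$ and
$$u(x,t)=t\,\psi_{11}(x)\prod_{i\le m_1}\big(Y_1(x)-Y_1(\zeta_i(t))\big)\prod_{i>m_1}\big(Y_2(x)-Y_2(\zeta_i(t))\big).$$
This function vanishes at every sensor. It is a combination of modes with $i\le m_1+1$ and $j\le m-m_1+1$, for which $i^2+j^2\le m^2/2+O(m)$. Its top coefficient is $t\,2^{-m}$, so $\|u(t)\|\ge c\,t\,2^{-m}$.

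The forcing $f=\dot u-\mathcal Au$ involves the same modes and satisfies $\|f(t)\|_{\mathcal H}\le C^m(1+|p(t)|)$. Thus $\theta=(0,f)$ has $\|\theta\|^2\le e^{\beta m^2/2+O(m)}$. Inequality (5) gives $K_0\ge e^{-\beta m^2/2-O(m)}$.

*Stationary lower bound.* Order the modes by $i^2+j^2$. Counting lattice points shows that the $n$th value is $4n/\pi+O(\sqrt n)$.

Apply Lemma B.1 to the first $n+1$ modes. It gives an input with zero readings and $\|\theta\|^2\le e^{4\beta n/\pi+O(\sqrt n)}$. One coefficient $u$ of the resulting state satisfies
$$\dot u=-\lambda u+\varphi,\qquad u(0)=0,\qquad \|\varphi\|_{L^2}^2\le T,\qquad\int_0^T\varphi\,dt\ge\frac T{n+1},$$
with $0<\lambda\le Cn$. It follows that
$$\frac T{n+1}\le|u(T)|+\lambda\sqrt T\|u\|_{L^2},\qquad u(T)^2\le2\sqrt T\|u\|_{L^2}.$$
Hence $\|u\|_{L^2}\ge cn^{-2}$, and (5) gives $K_0^{\rm st}(n)\ge e^{-4\beta n/\pi-O(\sqrt n)}$.

*Stationary upper bound.* Choose $n$ points of $D$ that maximize the absolute value of the interpolation determinant of the first $n$ modes. By Cramer's rule, the Lagrange functions are bounded by one on $D$.

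Each Lagrange function is $\psi_{11}$ times a polynomial in $Y$ of degree $O(\sqrt n)$, and $Y(D)$ contains a square. Chebyshev's growth inequality in each variable bounds these functions by $C^{\sqrt n}$ on $\Omega$.

Interpolation is therefore exact on the first $n$ modes and has error at most $nC^{\sqrt n}$ on each other mode. The variances of the remaining coefficients sum to at most $e^{-4\beta n/\pi+O(\sqrt n)}$. This gives the upper bound.

Comparing the two exponents gives $n=\pi m^2/8+O(m)$. ∎

## References

[1] A. Bensoussan. Optimization of sensors' location in a distributed filtering problem. In *Stability of Stochastic Dynamical Systems*. Springer, 1972.

[2] M. Zhang and K. Morris. Sensor choice for minimum error variance estimation. *IEEE Trans. Automat. Control*, 63, 2018.

[3] J. A. Burns and C. N. Rautenberg. The infinite-dimensional optimal filtering problem with mobile and stationary sensor networks. *Numer. Funct. Anal. Optim.*, 36, 2015.

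[4] S. Cheng and D. A. Paley. Optimal guidance and estimation of a 2D diffusion-advection process by a team of mobile sensors. arXiv:2111.01343, 2021.

[5] A. Y. Khapalov. $L^\infty$-exact observability of the heat equation with scanning pointwise sensor. *SIAM J. Control Optim.*, 32, 1994.

[6] J. Unnikrishnan and M. Vetterli. Sampling and reconstruction of spatial fields using mobile sensors. arXiv:1211.0135, 2012.

[7] J. Mei, S. L. Brunton, and J. N. Kutz. Mobile sensor path planning for Kalman filter spatiotemporal estimation. arXiv:2212.08280, 2022.

[8] X. Wang, D. R. Agrawal, and D. Panagou. Kalman-Bucy filtering with randomized sensing: fundamental limits and sensor network design for field estimation. arXiv:2511.03740, 2025.

[9] A. E. Bryson and D. E. Johansen. Linear filtering for time-varying systems using measurements containing colored noise. *IEEE Trans. Automat. Control*, 10, 1965.

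[10] H. Kwakernaak and R. Sivan. The maximally achievable accuracy of linear optimal regulators and linear optimal filters. *IEEE Trans. Automat. Control*, 17, 1972.

[11] F. Zhang, E. Fiorelli, and N. E. Leonard. Exploring scalar fields using multiple sensor platforms: tracking level curves. In *Proc. IEEE Conf. Decision and Control*, 2007.

[12] Y. Zhou and C. Shen. Estimating gradients of physical fields in space. *Ann. Geophys.*, 42:17–28, 2024.

[13] D. DiFrancesco, A. Grierson, D. Kaputa, and T. Meyer. Gravity gradiometer systems: advances and challenges. *Geophys. Prospect.*, 57, 2009.

[14] P. Kergin. A natural interpolation of $C^K$ functions. *J. Approx. Theory*, 29, 1980.

[15] C. A. Micchelli and P. Milman. A formula for Kergin interpolation in $\mathbb R^k$. *J. Approx. Theory*, 29, 1980.

[16] T. A. Driscoll and B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.*, 43, 2002.

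[17] S. Barthelmé, P.-O. Amblard, N. Tremblay, and K. Usevich. Gaussian process regression in the flat limit. arXiv:2201.01074, 2022.

[18] R. J. DiPerna and A. J. Majda. Oscillations and concentrations in weak solutions of the incompressible fluid equations. *Comm. Math. Phys.*, 108, 1987.

[19] G. Dal Maso. *An Introduction to Γ-Convergence*. Birkhäuser, 1993.

[20] L. de Simon. Un'applicazione della teoria degli integrali singolari allo studio delle equazioni differenziali lineari astratte del primo ordine. *Rend. Sem. Mat. Univ. Padova*, 34, 1964.
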